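# Sharp Stability Threshold for the Gauss–Hermite Fisher–Rao Particle Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free Fisher–Rao particle flow of Yi, Cortés and Atanasov transports a tensor grid of Gauss–Hermite particles and computes its velocity from posterior values at those same particles. We ask which quadrature degree makes this feedback loop stable. For strongly log-concave posteriors in dimension $n\ge5$ with condition number $\kappa$, the answer is $n(1-1/\kappa)^2+\log\kappa$, up to absolute constants. Above this degree, every trajectory is bounded and its covariance stays nondegenerate. Below it, the covariance can collapse exponentially fast, which sends the Kullback–Leibler divergence to infinity. In particular, no fixed degree works in all dimensions, even for posteriors whose condition number is arbitrarily close to one. The main estimate compares the Stein–Gauss–Hermite Hessian of a convex function with its exact Gaussian counterpart.

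**Keywords:** Variational Inference, Fisher–Rao Gradient Flow, Particle Flow, Gauss–Hermite Quadrature, Covariance Collapse

## 1. Introduction

This paper studies the ordinary differential equation behind the particle implementation of Yi et al. (2025). Those authors derive an affine particle flow from the Fisher–Rao gradient flow of the Kullback–Leibler (KL) divergence. They remove derivatives of the posterior with Stein's lemma, and they prove that the flow carries Gauss–Hermite particles to Gauss–Hermite particles. The particles can therefore evaluate the expectations that drive them. In two planar experiments with mixture approximations, four nodes per axis give stable propagation.

Once the particles supply their own expectations, the dynamics need not decrease the KL divergence. Quadrature errors move the particles, and the displaced particles determine the subsequent errors. This raises a basic question: *how many nodes per axis guarantee stability?* We answer it for the Gaussian flow and strongly log-concave posteriors, a setting in which the exact flow always converges.

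### 1.1 Related Work

**Gaussian Fisher–Rao flows.** Chen et al. (2023) study these flows and their affine invariance. Lai and Chen (2026) prove global convergence for smooth, strongly log-concave targets, with exact expectations or with sampled gradients and Hessians. In both cases the Hessian estimate is an average of true Hessians and inherits their bounds. A Stein estimate on a finite grid lacks this property.

**Derivative-free inference.** Gauss–Hermite rules are standard in filtering (Ito and Xiong, 2000), and Barfoot et al. (2020) combine cubature with Stein's lemma for variational inference. Lin et al. (2020) and Che et al. (2025, 2026) preserve positive definiteness by changing the update or the estimator. The last of these works also proves convergence for Gaussian targets. We know of no earlier necessary or sufficient degree for the propagated Gauss–Hermite flow with a non-Gaussian target. The collapse found here occurs in continuous time, with a covariance that is positive definite at every instant.

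**Quadrature error and lower bounds.** Our estimates use Peano kernels, band-limited majorants in the manner of Esseen, a continuous form of Lindeberg's replacement method, and a transport argument from Rio (2009). Designing a function around the nodes of a rule is a standard lower-bound technique (Hinrichs et al., 2014). Park et al. (2026) place features in Gaussian tails to obtain query lower bounds for variational inference. Our second counterexample also uses the tails, but it exploits a feature that the particles overweight.

### 1.2 Paper Contributions and Organization

Our main result, Theorem 10, identifies the critical degree, up to absolute constants, as
$$p_*(n,\kappa)=n\,(1-1/\kappa)^2+\log\kappa .$$
For every fixed $\kappa>1$, guaranteed stability thus requires $\exp(\Theta(n\log n))$ grid particles. For nearly Gaussian posteriors, the threshold separates exponential convergence from exponential collapse, and the collapse occurs on an open set of initializations containing the prior.

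Section 2 writes the flow in closed form. Section 3 proves the quadrature estimates, and Section 4 deduces stability. Section 5 constructs the collapsing examples and combines the results.

**Notation.** The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The standard normal law on $\mathbb R$ is $\gamma$, its density is $\varphi$, and $Z\sim\mathcal N(0,I_n)$.

## 2. Background

### 2.1 Gauss–Hermite Particles

Throughout, the degree is an integer $p\ge3$. Let $\nu$ be the $p$-point Gauss–Hermite probability measure, let $R$ be its largest node, and let $\xi\sim\nu^{\otimes n}$. We use two groups of classical facts (Szegő, 1975).

* **(G1)** The measure $\nu$ is symmetric and agrees with $\gamma$ on polynomials of degree at most $2p-1$. By the Gauss remainder formula, its even moments are at most those of $\gamma$. Hence $\int e^{z^2/4}d\nu\le\sqrt2$, and for every unit vector $u$ the even moments of $u\cdot\xi$ are at most those of $\gamma$.
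* **(G2)** We have $3\le R^2\le4p$, and distinct nodes are at least $p^{-1/2}$ apart. The weight $p!/(p\,\mathrm{He}_{p-1}(z))^2$ of a node $z$ is at least $e^{-Cp}$, since $|\mathrm{He}_{p-1}(z)|\le(2R)^{p-1}$.

The Stein gradient and Hessian of a function $g$ are
$$b[g]=\mathbb E[\xi\,g(\xi)],\qquad S[g]=\mathbb E[(\xi\xi^\top-I)\,g(\xi)].$$
Both are exact for quadratic $g$. Bessel's inequality and Taylor's formula give, respectively,
$$|b[g]|^2+\tfrac12\|S[g]\|_F^2\le\operatorname{Var}g(\xi),\qquad |S[g]_{ii}|\le2\sup|\partial_i^2g|.\tag{1}$$

### 2.2 The Closed-Loop Particle Flow

**Assumption 1 (Strongly Log-Concave Posterior).** The posterior density is proportional to $e^{-f}$, where $f\in C^2(\mathbb R^n)$ and $\varrho I\preceq\nabla^2f\preceq\kappa\varrho I$ for some $\varrho>0$.

Let $q=\mathcal N(\mu,\Sigma)$ and $V=\log q+f$. In Section 6 of Yi et al. (2025), each particle obeys $\dot x=\dot\mu+A(x-\mu)$, with
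$$\dot\mu=-\mathbb E[(x-\mu)V],\qquad A=-\tfrac12\mathbb E[(x-\mu)(x-\mu)^\top V]\Sigma^{-1}+\tfrac12\mathbb E[V]I .$$
The particles keep the form $x=\mu+L\xi$, where $\dot L=AL$ and $\Sigma=LL^\top$. The expectations are weighted sums over these particles. Put $g(\xi)=f(\mu+L\xi)$. Then $V=g-|\xi|^2/2+\text{const}$, and the flow becomes
$$\dot\mu=-L\,b[g],\qquad \dot L=-\tfrac12L\,(S[g]-I).\tag{2}$$
We always take $L(0)$ invertible, and we abbreviate $b=b[g]$ and $S=S[g]$. The flow commutes with affine changes of $x$, so we normalize $\varrho=1$ when proving upper bounds.

A solution is *stable* if it exists for all $t\ge0$ and $\mu,\Sigma,\Sigma^{-1}$ remain bounded. It *collapses* if it is global and bounded but $\lambda_{\min}(\Sigma)\to0$. The KL divergence from $q$ to the posterior is
$$\mathbb Ef(\mu+LZ)-\tfrac12\log\det\Sigma+\text{const}.$$
It is therefore bounded along a stable solution and tends to infinity along a collapsing one.

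## 3. Quadrature Error of the Stein Hessian

Write $\sigma=\nu-\gamma$. We begin with a one-dimensional error bound that retains the Gaussian weight.

**Lemma 1 (Weighted Peano Bound).** *Let $T=\sqrt{p/8}$. Define $\tilde\varphi(z)=\varphi(z)$ for $|z|\le T$ and $\tilde\varphi(z)=e^{-z^2/16}$ otherwise. Let $U$ be a polynomial of degree at most four, and let $\phi$ have a locally Lipschitz derivative with $\phi''$ polynomially bounded. Then*
$$\Big|\int U\phi\,d\sigma\Big|\le\frac Cp\int\sum_{j=0}^4|U^{(j)}(z)|\,|\phi''(z)|\,\tilde\varphi(z)\,dz .$$

*Proof.* Put $K_m(z)=\int(x-z)_+^m\,\sigma(dx)$. Since $\sigma$ annihilates polynomials of degree at most five, Taylor's formula for $\phi$, followed by expansion of $U$ about $z$, gives
$$\int U\phi\,d\sigma=\int\phi''(z)\sum_{j=0}^4\frac{U^{(j)}(z)}{j!}K_{j+1}(z)\,dz.$$
It suffices to show $|K_m|\le C\tilde\varphi/p$ for $1\le m\le5$. Symmetry and exactness make $|K_m|$ even, so we consider $z>0$. For $z>T$, (G1) gives $|K_m(z)|\le Ce^{-z^2/8}\le C\tilde\varphi(z)/p$.

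Let $0<z\le T$ and $G(\zeta)=\int e^{\zeta x}\sigma(dx)$. For $|\zeta|^2\le2T^2=p/4$, (G1) gives
$$|G(\zeta)|\le\sum_{k\ge p}\frac{(|\zeta|^2/2)^k}{k!}\le2\Big(\frac{e|\zeta|^2}{2p}\Big)^p\le C2^{-p}\min(1,|\zeta|^{m+1}).\tag{3}$$
Define $\mathcal I(v)=\int v(x-z)e^{z(x-z)}\sigma(dx)$. If the Fourier transform $\hat v$ is integrable and supported in $[-T,T]$, then
$$|\mathcal I(v)|\le e^{-z^2}\int|\hat v(\tau)|\,|G(z+i\tau)|\,d\tau.\tag{4}$$
We have $K_m(z)=\mathcal I(\psi)$ for $\psi(y)=y_+^me^{-zy}$, whose transform is $m!\,(z+i\tau)^{-m-1}$.

Fix a smooth cutoff $\chi$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Split $\psi=\psi_0+\psi_1$ with $\hat\psi_0(\tau)=\chi(\tau/T)\hat\psi(\tau)$. By (3) and (4),
$$|\mathcal I(\psi_0)|\le CT2^{-p}e^{-z^2}.$$
The $L^1$ norms of $\hat\psi_1$ and $\hat\psi_1''$ are at most $CT^{-m}$ and $CT^{-m-2}$. Hence
$$|\psi_1(y)|\le CT^{-m}(1+T^2y^2)^{-1}\le CT^{-m}H(Ty),$$
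where $H$ is the convolution of $(1+y^2)^{-1}$ with the Fejér kernel. The function $H$ is positive and integrable, and $\hat H$ is supported in $[-1,1]$.

Now use $|\sigma|\le2\gamma+\sigma$ and $e^{z(x-z)}\varphi(x)\le\varphi(z)$, and apply (4) to $H(T\,\cdot)$. This gives
$$|\mathcal I(\psi_1)|\le CT^{-m}\big(\varphi(z)/T+2^{-p}e^{-z^2}\big).$$
Both contributions are at most $C\varphi(z)/p$. ∎

The next result is the central estimate. Its error is measured against average curvature, so the largest possible curvature enters only through a logarithm.

**Proposition 2 (Relative Error for Convex Functions).** *Let $N=n+\log\kappa$ and $p\ge C_0N$, where $C_0$ is a sufficiently large absolute constant. Suppose $g\in C^2$ satisfies $M\preceq\nabla^2g\preceq\kappa M$ for some $M\succ0$. Put $\bar S=\mathbb E\nabla^2g(Z)$. For every unit vector $u$,*
$$\big|u^\top(S[g]-\bar S)u\big|\le\frac Cp\big(\operatorname{tr}\bar S+N\,u^\top\bar Su\big).\tag{5}$$

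*Proof.* For $\theta\in[0,1]$ let $\nu_\theta=\gamma+\theta\sigma$, and let $E_\theta$ denote integration against $\nu_\theta^{\otimes n}$. Define $E_{\theta,i}$ and $D_{\theta,i}$ by replacing the $i$th factor with $\gamma$ and $\sigma$, respectively. Thus
$$E_\theta=E_{\theta,i}+\theta D_{\theta,i},\qquad \frac{d}{d\theta}E_\theta=\sum_iD_{\theta,i}.\tag{6}$$
Set $s=u\cdot x$, $W=1+s^2$, and
$$m(\theta)=\sum_iE_{\theta,i}[W\,\partial_i^2g]\ge\operatorname{tr}M.$$

*Step 1: a replacement bound.* Suppose that $U_1,\dots,U_n$ are polynomials of degree at most four satisfying
$$\sum_{j=0}^4|\partial_i^jU_i|\le B\,W\,(1+|x|^2/N).$$
We claim that
$$\sum_i\big|D_{\theta,i}[U_ig]\big|\le CB\,m(\theta)/p.\tag{7}$$
Choose $\rho^2=C_1N$. By (G1), for a large absolute constant $C_1$,
$$\int_{|x|>\rho}(1+|x|^2)^2\,\tilde\varphi(x_i)\,dx_i\prod_{j\ne i}\nu_\theta(dx_j)\le C2^{n/2}e^{-\rho^2/32}\le\frac1\kappa.\tag{8}$$
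Here we bounded $(1+|x|^2)^2$ by $Ce^{|x|^2/24-\rho^2/32}$ on the domain of integration. Taking $C_0\ge8C_1$ ensures $\rho\le T$.

Apply Lemma 1 in the variable $x_i$. On $|x|\le\rho$ we have $\tilde\varphi(x_i)=\varphi(x_i)$. Since $\partial_i^2g\ge0$, this region contributes at most $(CB/p)E_{\theta,i}[W\partial_i^2g]$. On its complement, $\partial_i^2g\le\kappa M_{ii}$ and (8) bound the contribution by $CBM_{ii}/p$. Summing proves (7).

*Step 2: control along the interpolation.* Let
$$Q_i=(x_i^2-1)W-2x_i\partial_iW+\partial_i^2W,\qquad Q=\sum_iQ_i=(|x|^2-n)W-4s^2+2 .$$
Gaussian integration by parts gives $E_{\theta,i}[Q_ig]=E_{\theta,i}[W\partial_i^2g]$. Both $U_i=Q_i$ and $U_i=Q$ are admissible in (7), with $B=CN$. By (6),
$$|E_\theta[Qg]-m(\theta)|+\Big|\frac d{d\theta}E_\theta[Qg]\Big|\le\frac{CN}p\,m(\theta).$$
Since $E_0[Qg]=m(0)$, we obtain $\max m\le m(0)+(CN/p)\max m$. For large $C_0$, this yields $\max m\le2m(0)$.

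*Step 3: the Gaussian endpoint.* Take $U_i=s^2-1$ in (7) and integrate over $\theta$. The left side of (5) is then at most $Cm(0)/p$. The Gaussian adjoints of $\partial_u^2$ and $\Delta$ commute, so
$$\mathbb E\big[((u\cdot Z)^2-1)\Delta g(Z)\big]=\mathbb E\big[(|Z|^2-n)\,\partial_u^2g(Z)\big].$$
Split the last expectation at $|Z|=\rho$ and use (8) with $\theta=0$, noting that $\varphi\le\tilde\varphi$. We get
$$m(0)\le2\operatorname{tr}\bar S+\rho^2\,u^\top\bar Su+u^\top Mu .$$
Since $M\preceq\bar S$, this proves (5). ∎

For nearly Gaussian posteriors we also need estimates that apply when $p<n$. They follow from a coupling.

**Lemma 3 (Coupling).** *The quantile coupling of $\xi_1\sim\nu$ and $Z_1\sim\gamma$ satisfies*
$$\mathbb E|\xi_1-Z_1|^2+\mathbb E|\xi_1-Z_1|^4\le C/p.$$
*Consequently, if $\phi\in C^2$ and $|\phi''|\le1$, then*
$$\big|\mathbb E[\xi_1\phi(\xi_1)-\phi'(\xi_1)]\big|\le C/\sqrt p.\tag{9}$$

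*Proof.* Let $F_\nu,F_\gamma$ be the distribution functions. Let $O_+$ and $O_-$ be the interiors of $\{F_\nu<F_\gamma\}$ and $\{F_\nu>F_\gamma\}$. The function
$$d(z)=\operatorname{dist}(z,O_+^c)-\operatorname{dist}(z,O_-^c)$$
is 1-Lipschitz, and $d(0)=0$ by symmetry. The open interval between $Z_1$ and $\xi_1$ lies in $O_+$ if $Z_1<\xi_1$, and in $O_-$ if $Z_1>\xi_1$. For $\psi'=d+d^3$ we therefore have
$$\psi(\xi_1)-\psi(Z_1)\ge\tfrac14|\xi_1-Z_1|^2+\tfrac1{32}|\xi_1-Z_1|^4 .$$
Since $|\psi''|\le1+3z^2$, Lemma 1 proves the first claim.

For (9), subtract an affine function so that $\phi(0)=\phi'(0)=0$. Then $z\phi-\phi'$ has Gaussian mean zero, and its derivative is bounded in absolute value by $1+\frac32z^2$. The coupling and the Cauchy–Schwarz inequality finish the proof. ∎

**Lemma 4 (Error for Bounded Hessians).** *Let $\eta=1+\sqrt{n/p}$, and let $r\in C^2$ satisfy $\|\nabla^2r\|\le1$. Then $\|S[r]\|\le C\eta$. If also $\mathbb E\nabla r(Z)=0$, then $|b[r]|\le C\eta$ and, for every vector $a$ and matrix $B$,*
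$$\operatorname{Var}\big(\nabla r(\xi)\cdot(a+B\xi)\big)^{1/2}\le C\eta\,(|a|+\|B\|_F).\tag{10}$$

*Proof.* Linear terms do not affect $S[r]$, so assume $\mathbb E\nabla r(Z)=0$ throughout. Coupling the coordinates independently by Lemma 3 gives $\mathbb E|\xi-Z|^4\le C\eta^4$.

Each coordinate of $B^\top\nabla r(Z)$ is centered, and its Lipschitz constant is at most the norm of the corresponding column of $B$. Gaussian concentration gives $\mathbb E|B^\top\nabla r(Z)|^4\le C\|B\|_F^4$. By the Gaussian Poincaré inequality, $\nabla r(Z)\cdot(a+BZ)$ has standard deviation at most $C(|a|+\|B\|_F)$. Replacing $Z$ with $\xi$ changes this variable by at most
$$|\xi-Z|\,\big(|a+B\xi|+|B^\top\nabla r(Z)|\big).$$
The Cauchy–Schwarz inequality now proves (10).

Applying (9) to each coordinate gives $|b[r]-\mathbb E\nabla r(\xi)|\le C\sqrt{n/p}$. Also $|\mathbb E\nabla r(\xi)|\le\mathbb E|\xi-Z|$, which proves the bound on $b[r]$.

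Finally, let $u$ be a unit vector, $s=u\cdot\xi$ and $s_i=s-u_i\xi_i$. Then
$$u^\top S[r]u=\sum_iu_i\,\mathbb E[s_i\xi_ir]+\sum_iu_i^2S[r]_{ii}.$$
The second sum is bounded by (1). By (9) and $|\mathbb E[\xi_i\partial_ir]|\le1$,
$$\mathbb E[s_i\xi_ir]=\mathbb E[s\,\partial_ir]+O(p^{-1/2}+|u_i|).$$
Hence $u^\top S[r]u=\mathbb E[s\,\partial_ur]+O(\eta)$. The remaining expectation is $O(\eta)$ by (10) with $a=u$ and $B=0$. ∎

## 4. Stability Above the Threshold

We now apply these estimates to (2), with $\varrho=1$ and $M=L^\top L$. Suppose $\Sigma v=\lambda v$ and $|v|=1$. Then $u=L^\top v/\sqrt\lambda$ is a unit vector, and
$$u^\top Mu=\lambda,\qquad \frac{v^\top\dot\Sigma v}{\lambda}=1-u^\top Su,\qquad \frac d{dt}\log\det\Sigma=n-\operatorname{tr}S.\tag{11}$$
Derivatives of extreme eigenvalues are understood as right derivatives. It is enough to control the covariance.

**Lemma 5 (Boundedness of the Mean).** *Under Assumption 1, a solution is stable if $\Sigma$ and $\Sigma^{-1}$ are bounded on its maximal interval of existence.*

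*Proof.* The remainder $g(\xi)-g(0)-\nabla g(0)\cdot\xi$ lies between $0$ and $\frac\kappa2\xi^\top M\xi$. By (1), $|b-L^\top\nabla f(\mu)|\le\kappa\operatorname{tr}\Sigma$. With $y=|L^\top\nabla f(\mu)|$, we obtain
$$\frac d{dt}f(\mu)\le-y\,(y-\kappa\operatorname{tr}\Sigma).$$
The right side is negative when $|\mu|$ is large. Thus $(\mu,L)$ stays in a compact set, and the solution is global. ∎

The trace term in (5) allows large curvature in one direction to disturb the others. The same trace also drives the determinant down, and a suitable Lyapunov function cancels the two effects.

**Theorem 6 (Stability).** *Under Assumption 1 with $\varrho=1$, if $p\ge C(n+\log\kappa)$, then every solution is stable and eventually satisfies*
$$(4\kappa)^{-2}I\preceq\Sigma\preceq(4\kappa)^2I.$$

*Proof.* Proposition 2 applies because $M\preceq\nabla^2g\preceq\kappa M$. For large $C$, the right side of (5) is at most $\frac1{8n}\operatorname{tr}\bar S+\frac18u^\top\bar Su$. Summing over an orthonormal basis gives $\operatorname{tr}\bar S\le2\operatorname{tr}S$. Therefore
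$$\tfrac12u^\top Mu-\frac{\operatorname{tr}S}{4n}\le u^\top Su\le2\kappa\,u^\top Mu+\frac{\operatorname{tr}S}{4n}.\tag{12}$$
Define
$$\Psi=\|\log\Sigma\|+\frac1{4n}\log\det\Sigma,\qquad\text{so that}\qquad \tfrac34\|\log\Sigma\|\le\Psi\le\tfrac54\|\log\Sigma\|.$$
This function is the maximum of two branches, corresponding to $\log\lambda_{\max}$ and $-\log\lambda_{\min}$. By (11) and (12), their derivatives are at most
$$\tfrac54-\tfrac12\lambda_{\max}\qquad\text{and}\qquad-\tfrac34+2\kappa\lambda_{\min},$$
respectively.

If $\Psi>\frac54\log(4\kappa)$, an active branch has $\lambda_{\max}>4\kappa$ in the first case and $\lambda_{\min}<1/(4\kappa)$ in the second. In either case $\dot\Psi\le-\frac14$. Thus $\Psi$ is bounded, and Lemma 5 applies. Eventually $\Psi\le\frac54\log(4\kappa)$, which gives the stated bounds. ∎

Close to a Gaussian, a smaller degree suffices and also guarantees convergence.

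**Theorem 7 (Convergence for Nearly Gaussian Posteriors).** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. Suppose Assumption 1 holds with $\varrho=1$ and*
$$\delta:=(\kappa-1)\big(1+\sqrt{n/p}\big)\le\delta_0.$$
*Then every solution is stable, eventually satisfies $\frac12I\preceq\Sigma\preceq2I$, and converges exponentially to an equilibrium of (2).*

*Proof.* Write $f=\frac12|x|^2+r$. Let $b_r,S_r$ be the Stein gradient and Hessian of $r(\mu+L\,\cdot)$. Then $S=M+S_r$, and Lemma 4 gives $\|S_r\|\le C\delta\lambda_{\max}\le\frac14\lambda_{\max}$. By (11),
$$\frac d{dt}\log\lambda_{\max}\le1-\tfrac34\lambda_{\max},\qquad \frac d{dt}\log\lambda_{\min}\ge1-\lambda_{\min}-\tfrac14\lambda_{\max}.$$
These inequalities and Lemma 5 give stability and the eventual bounds. We work from a time after which those bounds hold.

Put $y=L^{-\top}b$ and $Y=L^{-\top}(S-I)L^{-1}$. Then
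$$\dot\mu=-\Sigma y,\qquad \dot L=-\tfrac12\Sigma YL,\qquad \frac d{dt}\Sigma^{-1}=Y.$$
Since $y=\mu+L^{-\top}b_r$ and $Y=I-\Sigma^{-1}+L^{-\top}S_rL^{-1}$, we have
$$\dot y=-\Sigma y+\frac d{dt}(L^{-\top}b_r),\qquad \dot Y=-Y+\frac d{dt}(L^{-\top}S_rL^{-1}).\tag{13}$$
Adding a fixed linear function to $r$ changes neither derivative on the right. To estimate them at a given time, we may therefore assume $\mathbb E\nabla r(\mu+LZ)=0$ at that time.

Lemma 4 then gives $|b_r|+\|S_r\|\le C\delta$. By (1) and (10), with $a=L^{-1}\dot\mu$ and $B=L^{-1}\dot L$,
$$|\dot b_r|+\|\dot S_r\|_F\le C\delta\,(|\dot\mu|+\|\dot L\|_F).$$
The two derivative terms in (13) are thus at most $C\delta(|y|+\|Y\|_F)$ in the Euclidean and Frobenius norms. Consequently,
$$\frac d{dt}\big(|y|^2+\|Y\|_F^2\big)\le-(1-C\delta)\big(|y|^2+\|Y\|_F^2\big).$$
For small $\delta_0$, the velocity $(\dot\mu,\dot L)$ decays exponentially. ∎

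## 5. Covariance Collapse Below the Threshold

Both counterexamples are exactly Gaussian in the direction that collapses. Under a Gaussian law, this direction is independent of its orthogonal complement. On the grid it is not, and the Stein Hessian can mistake the dependence for curvature.

Let $u=(1,\dots,1)^\top/\sqrt n$, $P=I-uu^\top$ and $s=u\cdot\xi$. Consider
$$f(x)=\tfrac k2|x|^2+r(Px),$$
where $r$ is even and invariant under coordinate permutations. If $\mu=0$ and $L=aP+\beta uu^\top$, then by symmetry $b=0$ and $S$ is a linear combination of $P$ and $uu^\top$. The flow reduces to
$$2\dot a=a\big(1-ka^2-\alpha(a)\big),\qquad 2\dot\beta=\beta\big(1-k\beta^2-\omega(a)\big),\tag{14}$$
where
$$\alpha(a)=\mathbb E\Big[\Big(\frac{|P\xi|^2}{n-1}-1\Big)r(aP\xi)\Big],\qquad \omega(a)=\mathbb E\big[(s^2-1)\,r(aP\xi)\big].$$
Suppose that
$$k=1-\alpha(1)>0,\qquad \omega(1)>1.\tag{15}$$
Then the solution from $(\mu,L)=(0,I)$ has $a\equiv1$ and $\beta(t)\le e^{-(\omega(1)-1)t/2}$, so it collapses exponentially.

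### 5.1 Large Dimension

We use the following case of the extension theorem of Wells (1973); see also Le Gruyer (2009). Suppose a function on a finite subset of $\mathbb R^n$ satisfies $|r(x)-r(x')|\le\frac\delta4|x-x'|^2$. Then it has an extension to $\mathbb R^n$ whose gradient is $\delta$-Lipschitz and vanishes on that subset.

**Theorem 8 (Collapse for Nearly Gaussian Posteriors).** *Let $0<\varepsilon\le\frac12$ and $n\ge Cp/\varepsilon^2$. There is a smooth $f$ with $\|\nabla^2f-I\|\le\varepsilon$ everywhere such that every solution starting in some neighborhood of $(0,I)$ collapses exponentially.*

In Bayesian terms, the flow starts at or near the prior $\mathcal N(0,I)$, and the log-likelihood has Hessian norm at most $\varepsilon$.

*Proof.* *Step 1: construction.* Let $\delta=c_0\varepsilon$, where $c_0$ is a small absolute constant, and put $h=\frac\delta4\sqrt{n/p}$. By (G2), any two grid points satisfy
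$$|u\cdot(\xi-\xi')|\le n^{-1/2}\sum_i|\xi_i-\xi_i'|\le\sqrt{p/n}\;|\xi-\xi'|^2 .$$
The extension theorem therefore applies to the grid values $r(\xi)=h|s|$. Average the extension over permutations and the map $x\mapsto-x$, and then apply a sufficiently narrow radial mollifier. Since $|P\xi-\xi|=|s|$, the resulting smooth symmetric function satisfies $\|\nabla^2r\|\le\delta$ and, at every grid point,
$$\big|r(P\xi)-h|s|\big|\le\delta(1+s^2),\qquad |\nabla r(P\xi)|\le\delta(1+|s|).\tag{16}$$
By (G1), $\mathbb E(s^2-1)^2=2$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[(s^2-1)|s|]=\mathbb E\frac{(s^2-1)^2}{1+|s|}\ge\frac4{\mathbb E[(s^2-1)^2(1+|s|)]}\ge c .$$
Thus $\omega:=\omega(1)$ satisfies $ch-C\delta\le\omega\le C(h+\delta)$. The hypothesis on $n$ ensures $\omega\ge2$.

We also have $(n-1)\alpha(1)+\omega=\operatorname{tr}S[r\circ P]$, whose absolute value is at most $2n\delta$ by (1). Since $h\le\delta\sqrt n$, it follows that $|\alpha(1)|\le C\delta$. Set $k=1-\alpha(1)$. For small $c_0$, we have $k\ge\frac34$ and $\|\nabla^2f-I\|\le\varepsilon$, and (15) holds. The solution from $(0,I)$ therefore converges to $(0,P)$.

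*Step 2: linearization.* The vector field $\mathcal F$ in (2) is smooth even where $L$ is singular. At $(0,P)$ we have $b=0$ and $S-I=(\omega-1)uu^\top$, so $\mathcal F(0,P)=0$.

Consider a perturbation $(m,B)$ of this point. The first variation of $r(P(\mu+L\xi))$ is $\nabla r(P\xi)\cdot P(m+B\xi)$. By (16), its $L^2$ norm is at most $C\delta|(m,B)|$, where $|(m,B)|^2=|m|^2+\|B\|_F^2$. By (1), the Jacobian $J=D\mathcal F(0,P)$ satisfies
$$J(m,B)=\Big(-kPm,\ -\tfrac{\omega-1}2Buu^\top-\tfrac k2(PB^\top P+PB)\Big)+O(\delta|(m,B)|).$$
On the subspace $\mathcal V=\{(m,B):u\cdot m=0,\ BP=PB^\top\}$, this gives
$$\begin{aligned}\langle(m,B),J(m,B)\rangle&\le-k|m|^2-\tfrac12|Bu|^2-\tfrac k2\|BP\|_F^2+C\delta|(m,B)|^2\\&\le-\tfrac14|(m,B)|^2 .\end{aligned}\tag{17}$$

*Step 3: attraction.* Now let $(m,B)=\mathcal F(\mu,L)$ be the velocity at a point approaching $(0,P)$. The matrix $BL^\top$ is symmetric, so $BP-PB^\top=o(|\mathcal F|)$.

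Let $\tau$ be the smallest singular value of $L$, with unit singular vectors satisfying $L^\top\ell=\tau w$. Both $\ell$ and $w$ approach $\pm u$. Since $B^\top\ell=-\frac\tau2(S-I)w$, we have
$$\tau\le4|\mathcal F|\tag{18}$$
near $(0,P)$. Moreover $\ell\cdot m=-\tau\,w\cdot b=o(|\mathcal F|)$, and hence $u\cdot m=o(|\mathcal F|)$.

The distance from $\mathcal F$ to $\mathcal V$ is therefore $o(|\mathcal F|)$. By (17) and continuity of $D\mathcal F$, there is a ball around $(0,P)$ in which
$$\frac d{dt}|\mathcal F|^2=2\langle\mathcal F,D\mathcal F\,\mathcal F\rangle\le-\tfrac14|\mathcal F|^2 .$$
Inside this ball, a solution travels at most eight times its initial speed. A solution that comes close enough to $(0,P)$ thus never leaves the ball, and it collapses exponentially by (18). Step 1 and continuous dependence show that all solutions starting near $(0,I)$ come this close. ∎

### 5.2 Large Condition Number

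**Proposition 9 (Collapse from the Outermost Particles).** *If $n\ge5$ and $\log\kappa\ge Cp$, there is a smooth $f$ satisfying Assumption 1 for which the solution from $(0,I)$ collapses exponentially.*

*Proof.* First let $n=5$. The quantity $|(P\xi)_i|$ has maximum $t_1=8R/5$, attained exactly when $\xi_i=\pm R$ and all other coordinates equal $\mp R$. By (G2), every other value is at most $t_0=t_1-1/(5\sqrt p)$.

Choose a smooth, even, convex function $\psi$ that vanishes on $[-t_0,t_0]$ and satisfies $\psi(t_1)=1$ and $\psi''\le Cp$. Put $r(x)=h\sum_i\psi(x_i)$. Then $r(P\xi)$ equals $h$ at ten grid points and vanishes at all others. At those ten points, $|P\xi|^2=16R^2/5$ and $s^2=9R^2/5$. If $w$ is the weight of the node $R$, then
$$\alpha(1)=2hw^5(4R^2-5),\qquad \omega(1)=2hw^5(9R^2-5).$$
Choose $h$ so that $\alpha(1)=\frac12$, and take $k=\frac12$. Then $\omega(1)\ge\frac98$, so (15) holds. By (G2), $h\le e^{Cp}$, and therefore $\frac12I\preceq\nabla^2f\preceq e^{Cp}I$.

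For $n>5$, add $\frac12\sum_{i>5}x_i^2$ to $f$. The matrix $S$ is then block diagonal, and the new block of $L$ remains equal to the identity. ∎

Without an upper Hessian bound, the flow can also explode. Take $n>4R^2$, $k=1$ and $r(x)=\sum_ix_i^{2j}$. As $j\to\infty$, the sum defining $\alpha(1)$ is dominated by the grid points that maximize $\max_i|(P\xi)_i|$. This maximum is $2R(1-1/n)>1$, and at these points $|P\xi|^2/(n-1)=4R^2/n<1$. Hence $\alpha(1)\le-2$ for large $j$. Since $\alpha(a)=a^{2j}\alpha(1)$, equation (14) gives $2\dot a\ge a^{2j+1}$ for $a\ge1$, so the solution from $(0,I)$ blows up in finite time. For $p=4$ we have $R^2=3+\sqrt6$, and this applies in every dimension $n\ge22$.

### 5.3 The Sharp Threshold

**Theorem 10 (Critical Gauss–Hermite Degree).** *There are absolute constants $c,C>0$ such that, for all $n\ge5$, $\kappa\ge1$ and $p\ge3$:*

1. *If $p\ge Cp_*(n,\kappa)$, every solution of (2) is stable for every posterior satisfying Assumption 1.*
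2. *If $p\le cp_*(n,\kappa)$, there is a smooth posterior satisfying Assumption 1 for which the solution from $(0,I)$ collapses exponentially. Its KL divergence grows at least linearly in time.*

*Proof.* For the first claim, suppose $\kappa-1\le\delta_0/2$. For large $C$ we also have $(\kappa-1)\sqrt{n/p}\le\delta_0/2$, so Theorem 7 applies. If instead $\kappa-1>\delta_0/2$, then $p_*$ is at least an absolute multiple of $n+\log\kappa$, and Theorem 6 applies.

For the second claim, either $p\le2c\log\kappa$ or $p\le2cn(1-1/\kappa)^2$. In the first case use Proposition 9. In the second use Theorem 8 with $\varepsilon=\frac12(1-1/\kappa)$. The resulting condition number is at most $(1+\varepsilon)/(1-\varepsilon)\le\kappa$. ∎

## 6. Conclusions

Guaranteed stability of the derivative-free Gauss–Hermite particle flow requires a degree of order $n(1-1/\kappa)^2+\log\kappa$, and this order suffices. The requirement comes from applying Stein's identity on a finite grid. If the same particles evaluate true Hessians, then
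$$\frac d{dt}\Sigma^{-1}=\mathbb E\nabla^2f(\mu+L\xi)-\Sigma^{-1},$$
and Assumption 1 bounds the covariance above and below at every degree.

These are worst-case results with unoptimized constants. The counterexamples depend on the grid and do not contradict the planar experiments of Yi et al. (2025). Above the threshold, we proved convergence to an equilibrium only for nearly Gaussian posteriors. For general $\kappa$ we proved stability, and whether the same degree guarantees convergence remains open.

## References

T. D. Barfoot, J. R. Forbes, and D. J. Yoon. Exactly sparse Gaussian variational inference with application to derivative-free batch nonlinear state estimation. *International Journal of Robotics Research*, 39(13), 2020.

B. Che, Y. Chen, Z. Huan, D. Z. Huang, and W. Wang. Stable derivative free Gaussian mixture variational inference for Bayesian inverse problems. arXiv:2501.04259, 2025.

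B. Che, Y. Chen, D. Z. Huang, X. Mao, and W. Wang. Adaptive exponential integration for stable Gaussian mixture black-box variational inference. arXiv:2601.14855, 2026.

Y. Chen, D. Z. Huang, J. Huang, S. Reich, and A. M. Stuart. Sampling via gradient flows in the space of probability measures. arXiv:2310.03597, 2023.

A. Hinrichs, E. Novak, M. Ullrich, and H. Woźniakowski. The curse of dimensionality for numerical integration of smooth functions. *Mathematics of Computation*, 83, 2014.

K. Ito and K. Xiong. Gaussian filters for nonlinear filtering problems. *IEEE Transactions on Automatic Control*, 45(5), 2000.

Z. Lai and Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

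W. Lin, M. Schmidt, and M. E. Khan. Handling the positive-definite constraint in the Bayesian learning rule. *International Conference on Machine Learning*, 2020.

J. R. Park, U. Jang, and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

E. Rio. Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45(3), 2009.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

Y. Yi, J. Cortés, and N. Atanasov. Variational formulation of particle flow. arXiv:2505.04007, 2025.
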